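\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FM}{\mathcal F}
\newcommand{\GM}{\mathcal G}
\newcommand{\HM}{\mathcal H}
\newcommand{\IM}{\mathcal I}
\newcommand{\SM}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rp}{\mathrm p}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\gof}{\mathrm{GoF}}

\title{Exact Limits of Adaptive Watermark Detection\\ for Large Language Models Under Human Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a watermark survives editing at a fraction $\eps$ of $n$ tokens, and no next-token
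probability exceeds $1-\Delta$. For $\eps\asymp n^{-p}$ and $\Delta\asymp n^{-q}$, Li, Ruan, Wang,
Long and Su found the detection boundary $q+2p=1$ for the pivotal statistics of the Gumbel-max
watermark, and showed that their Tr-GoF test attains it adaptively. We determine the adaptive
boundary exactly, and we do so for all tests and all unbiased token-level watermarks. At signal level
$\eps\sqrt{\kappa n\Delta}=\sqrt{2\log\log n}+z$, the minimax sum of Type I and Type II errors tends
to $\Phi(-z)$. For a vocabulary of size $V$, the constant $\kappa$ is $1/2$ for tests based on the
pivots, $(V+2)/(2V-2)$ for arbitrary tests of the Gumbel-max watermark, and $V/(V-1)$ when the
watermark may also be chosen. Explicit procedures attain all three limits. When the next-token
distributions are unrestricted, we show that the price of adaptivity, measured in Hellinger
information, has exact order $\sqrt{\log n}$. Tr-GoF misses the first limit by a constant factor and
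the second by an unbounded factor, however it is calibrated.
\end{abstract}

\section{Introduction}

A watermark couples the tokens produced by a large language model (LLM) with pseudorandom numbers
that a verifier can recompute from a secret key. The Gumbel-max watermark \cite{aaronson} does this
without changing the next-token prediction (NTP) distributions. Editing breaks the coupling at
positions the verifier cannot identify. The verifier also does not know the NTP distributions, which
determine how much evidence an intact token carries. A useful test must adapt to both unknowns.

Li et al.\ \cite{li-robust} formulated this task as mixture detection. In their model each token keeps
its watermark with probability $\eps\asymp n^{-p}$, and every NTP distribution has largest entry
$1-\Delta$ with $\Delta\asymp n^{-q}$. Their main result (Theorems 4.2 and 4.3 there) concerns a fixed
vocabulary and tests that see one scalar pivot per token. All such tests fail if $q+2p>1$, and their
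truncated goodness-of-fit test, Tr-GoF, succeeds if $q+2p<1$.

This result locates the critical value of $n\eps^2\Delta$ up to a factor $n^{o(1)}$, and it leaves
three questions. What does it cost not to know $\Delta$, and is Tr-GoF optimal once that cost is
visible? What is the information-theoretic boundary when the data are not reduced to pivots, a
question raised in \cite[Section 7]{li-robust}? And what happens when the NTP distributions have no
common scale $\Delta$? We answer all three.

\subsection{Our Contributions}

\paragraph{The exact detection boundary.}
We show that adaptive detection has a sharp threshold at $n\eps^2\Delta=c^\star\log\log n$, and we
compute the limiting minimax risk throughout the critical window (Theorem~\ref{thm:exact}). The
constants are given in Table~\ref{tab:constants}. The vocabulary size $V$ may depend on $n$
arbitrarily.

\begin{table}[h]
\centering
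\begin{tabular}{llc}
\toprule
Watermark & Test & $c^\star$\\
\midrule
Gumbel-max & Tr-GoF, any critical value & at least $4.91$\\
Gumbel-max & best test based on the pivots & $4$\\
Gumbel-max & best test & $4(V-1)/(V+2)$\\
best unbiased watermark & best test & $2(V-1)/V$\\
\bottomrule
\end{tabular}
\caption{Critical constants for adaptive detection.}
\label{tab:constants}
\end{table}

\paragraph{An optimal watermark.}
The last row shows that no unbiased watermark and no test can move the line $q+2p=1$ in the minimax
sense. We attain that row with a decoder that runs an exponential race with deadlines. Gumbel-max is
optimal when $V=2$. As $V\to\infty$ it needs twice as many tokens as the optimal watermark.

\paragraph{Adaptivity to arbitrary NTP distributions.}
We measure the signal in a text by the Hellinger information $\IM_n$ of its pivots. For i.i.d.\ pivots
of known law, detection is possible exactly when $\IM_n\to\infty$. We give one test that succeeds once
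$\IM_n\ge C\sqrt{\log n}$, for every vocabulary and every history-dependent sequence of NTP
distributions and edit rates. No test improves this order (Theorem~\ref{thm:hetero}). Tr-GoF can be
powerless at any level $\IM_n=o(\log n/\log\log n)$ (Theorem~\ref{thm:gof}).

\subsection{Related Work}

Blanchet et al.\ \cite{blanchet} extended the boundary of \cite{li-robust} to NTP distributions whose
tail is spread over $n^a$ tokens. They obtained the region $\max\{p+q,2p+q-a\}<1$, up to boundary
cases, and showed that Tr-GoF attains it. A spatially localized test that attains $q+2p=1$ appears in
\cite{swl}. These results concern exponents and pivots. Bhattacharyya and Bonnerjee \cite{textgrain}
found the boundaries of the textGrain watermark and attained them with a weighted multiscale binomial
scan. Our first test also divides its level among scales, but uses different scores.

For unedited text, Lattimore \cite{lattimore} gave a power-law detector that is near-optimal among all
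model-agnostic schemes when the NTP distributions are i.i.d. His upper and lower bounds differ by
logarithmic factors. For the distribution $(1-\Delta,\Delta)$, his guarantee requires
$n\Delta\gtrsim\log n$. His lower bound uses a prior that is symmetric in the token labels, as ours
does. Chai and Wang \cite{chai} compare pivots with full observations for estimating the watermark
proportion. Optimal watermark design under other criteria is studied in \cite{huang,tsur}. Our pivot
score comes from the least-favorable distribution of \cite{li-framework}.

Several ideas come from the wider testing literature. Iterated-logarithm penalties for adaptation are
classical \cite{spokoiny}, as are lower bounds by truncated likelihood ratios \cite{ingster}. Tr-GoF
builds on higher criticism \cite{donoho} and its divergence variants \cite{jager}. Higher criticism is
known to lack power on the detection boundary of other mixture models \cite{ditzhaus}. Our rate
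$\sqrt{\log n}$ has a Gaussian counterpart in testing against the monotone cone \cite{wei}, and our
second test aggregates CUSUM statistics \cite{page}.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:method} defines the model and our procedures,
and Section~\ref{sec:theory} states their guarantees. Section~\ref{sec:discuss} discusses limitations.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Unbiased watermarks.}
The vocabulary has $V\ge2$ tokens. For a distribution $P$ on it, put $\Delta(P)=1-\max_wP_w$. A
watermark consists of a law $\pi$ for the pseudorandom variable $\zeta$ and a decoder $\SM(P,\zeta)$
that returns a token. It is \emph{unbiased} if $\SM(P,\zeta)\sim P$ for every $P$. Any private
randomness of the decoder can be included in $\zeta$, since revealing it only helps the verifier. We
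write $\E_Pg=\E\,g(\SM(P,\zeta),\zeta)$.

\paragraph{The Gumbel-max watermark.}
Here $\zeta=(U_w)_w$ has i.i.d.\ $U(0,1)$ entries. Put $X_w=-\log U_w$. The decoder returns
$\arg\min_wX_w/P_w$. The pivot at position $t$ is $Y_t=U_{t,w_t}$, and its p-value is $\rp_t=1-Y_t$.
If the token is independent of $\zeta_t$, the pivot is uniform. If the token is decoded from $P$, the
pivot has CDF $\sum_wP_wy^{1/P_w}$, the sum running over the support of $P$ \cite{li-framework}.

\paragraph{The Tr-GoF test.}
Let $\mathbb F_n$ be the empirical CDF of the p-values and fix $s\in[-1,2]$. Tr-GoF rejects for large
values of $S_n^+(s)=\sup_{\rp^+\le r<1}K_s^+(\mathbb F_n(r),r)$. As in
\cite[Theorem 4.3]{li-robust}, the truncation point satisfies $0\le\rp^+\le1/n$. In integral form, the
divergence is
\begin{equation}\label{eq:K}
K_s^+(u,v)=\int_v^u(u-x)\bigl\{x^{s-2}v^{1-s}+(1-x)^{s-2}(1-v)^{1-s}\bigr\}\rd x
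\end{equation}
for $0<v<u<1$, and it is zero otherwise.

\paragraph{Notation.}
We write $\ell=\log\log n$ and $a_n=\sqrt{2\ell}$, and $\Phi$ is the standard normal CDF. Constants
$C$ and $c$ in estimates may change from line to line. Neither they nor the constants in $O(\cdot)$
depend on $n$ or $V$.

\section{Method}\label{sec:method}

\subsection{Problem Formulation}

We use the model of \cite[Assumption 4.1]{li-robust}, allowing the survival probability to depend on
the past.

\begin{asmp}\label{asmp}
The pairs $(w_t,\zeta_t)_{t\le n}$ are adapted to a filtration $(\FM_t)$. The NTP distribution $P_t$
and the number $\eps_t\in[0,1]$ are $\FM_{t-1}$-measurable. Given $\FM_{t-1}$, the pair
$(w_t,\zeta_t)$ has law
\[
\eps_t\,\mathrm{Law}\bigl(\SM(P_t,\zeta),\zeta\bigr)+(1-\eps_t)\,P_t\otimes\pi,\qquad \zeta\sim\pi.
\]
\end{asmp}

We call any such process a \emph{text}. A text is \emph{i.i.d.} if each $(\eps_t,P_t)$ is drawn from a
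common law, independently of the past. The null class $\HM_0$ consists of the texts with
$\eps_t\equiv0$. The class $\HM(\eps,\Delta)$ consists of the texts with $\eps_t\ge\eps$ and
$\Delta(P_t)\ge\Delta$ for all $t$. The verifier never observes $\eps_t$ or $P_t$. We consider three
settings, each with its own constant $\kappa\in[1/2,2]$.
\begin{center}
\begin{tabular}{lllc}
\toprule
Setting & Watermark & Data available to the test & $\kappa$\\
\midrule
(piv) & Gumbel-max & $Y_1,\dots,Y_n$ & $1/2$\\
(key) & Gumbel-max & $(w_t,\zeta_t)_{t\le n}$ & $(V+2)/(2V-2)$\\
(all) & any unbiased watermark & $(w_t,\zeta_t)_{t\le n}$ & $V/(V-1)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Deadline Decoder}

In setting (all) we keep the variables $X_w=-\log U_w$ and change the decoder. Define
\[
G(x)=\sum_v(P_v-x)_+,\qquad \theta_w=\int_0^{P_w}\frac{\mathrm dx}{G(x)},\qquad
\SM^{\mathrm{dl}}(P,\zeta)=\mathop{\arg\min}_{w:\,X_w\le\theta_w}X_w .
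\]
All tokens race at the same speed, and token $w$ withdraws at time $\theta_w$. A most likely token has
$\theta_w=\infty$, so there is always a winner. Lemma~\ref{lem:deadline} shows that the decoder is
unbiased. It has no tuning parameter.

\subsection{The Detection Methods}

\paragraph{The score scan.}
For $0<\Delta\le1/13$ put $\delta=\Delta/(1-\Delta)$. Define $g_\Delta(w,\zeta)=g^+-g^-$ by
\begin{align*}
\text{(piv)}\quad& g^+=U_w^{1/\delta}, && g^-=1-U_w^{\delta},\\
\text{(key)}\quad& g^+=\frac1{V-1}\sum_{v\ne w}\ind\{X_w<\delta X_v\},
&& g^-=\frac1{V-1}\sum_{v\ne w}\ind\{X_v<\delta X_w\},\\
\text{(all)}\quad& g^+=\ind\{U_w>1-\Delta\},
&& g^-=\frac1{V-1}\sum_{v\ne w}\ind\{U_v>1-\Delta\}.
\end{align*}
Let $\sigma_\Delta^2$ be the variance of $g_\Delta(w,\zeta)$ for a fixed token $w$. It is computed in
\eqref{eq:variances}. For integers $k\ge4$ let $\Delta_k=\exp(-k/\log k)$ and
$x_k=\log\{k(\log k)^2/\alpha\}$. The score scan at level $\alpha$ rejects if, for some $k$ with
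$\Delta_k\ge1/n$,
\begin{equation}\label{eq:scan}
\sum_{t=1}^ng_{\Delta_k}(w_t,\zeta_t)\ge\sigma_{\Delta_k}\sqrt{2nx_k}+x_k/3 .
\end{equation}
In setting (all) it is always paired with the deadline decoder.

\paragraph{The aggregated CUSUM test.}
This test uses only the Gumbel-max p-values. Let $J=\lfloor\log_2n\rfloor$ and $b_j=(2^j/n)^{1/2}$. For
$1\le j\le J$ and $0\le t\le n$ put
\[
Z_j(t)=b_j\sum_{i\le t}\bigl(\ind\{\rp_i\le2^{-j}\}-2^{-j}\bigr),\qquad
W_j(t)=\max_{0\le i\le t}\{Z_j(t)-Z_j(i)\}.
\]
The test rejects if
\[
T=\sum_{j=1}^J\bigl\{Z_j(n)+W_j(n)^2\bigr\}
\]
exceeds its $(1-\alpha)$-quantile under i.i.d.\ uniform p-values. It has level $\alpha$ on $\HM_0$, and
$T$ takes $O(n\log n)$ operations to compute. Summing over $j$ pools evidence that is too weak at any
single scale.

\section{Theoretical Guarantees}\label{sec:theory}

Assumption~\ref{asmp} holds throughout, and $V=V_n\ge2$ is an arbitrary sequence. We first record that
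the score scan covers the whole region $q+2p<1$.

\begin{prop}\label{prop:valid}
In each setting, the score scan has Type I error at most $\alpha$ on $\HM_0$ for every $n$. If
$\alpha=1/\ell$ and $n\eps^2\Delta/\ell\to\infty$, its Type II error tends to zero uniformly on
$\HM(\eps,\Delta)$.
\end{prop}

\subsection{Exact Detectability}

Fix $0<q_1<q_2<1$. For $z\in\mathbb R$, let $\HM_1(z)$ be the union of the classes $\HM(\eps,\Delta)$
over all pairs with
\[
n^{-q_2}\le\Delta\le n^{-q_1}\qquad\text{and}\qquad
\eps\sqrt{\kappa n\Delta}\ge\sqrt{2\log\log n}+z .
\]
The adaptive minimax risk is
\[
R_n(z)=\inf\Bigl\{\sup_{\HM_0}\PP(\text{reject})+\sup_{\HM_1(z)}\PP(\text{accept})\Bigr\}.
\]
The infimum runs over all tests allowed in the setting, including randomized ones. In setting (all) it
also runs over all unbiased watermarks.

\begin{thm}[Exact adaptive risk]\label{thm:exact}
In each of the settings {\rm(piv)}, {\rm(key)} and {\rm(all)}, and for every $z\in\mathbb R$,
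\[
\lim_{n\to\infty}R_n(z)=\Phi(-z).
\]
The score scan with $\alpha=1/\ell$ attains this limit without knowing $q_1$, $q_2$ or $z$. The lower
bound already holds for i.i.d.\ texts in which $\eps_t$ and $\Delta(P_t)$ are constant.
\end{thm}

The last sentence places the hard instances within the assumptions of \cite{li-robust}. Letting
$z\to\pm\infty$ gives the thresholds $c^\star=2/\kappa$ of Table~\ref{tab:constants}: over alternatives
with $n\eps^2\Delta\ge c\log\log n$ and $\Delta$ in the range above, the minimax risk tends to $0$ if
$c>c^\star$ and to $1$ if $c<c^\star$. In particular, adaptive detection is impossible on the line
$q+2p=1$ itself, over any nondegenerate interval of $q$.

\begin{rem}
The factor $\log\log n$ is due to the unknown scale. If $\Delta$ is known, Chebyshev's inequality under
the null and \eqref{eq:peel} under the alternative show that a single score suffices whenever
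$n\eps^2\Delta\to\infty$.
\end{rem}

\subsection{Adaptive Optimality for Arbitrary NTP Distributions}

We now use the Gumbel-max watermark and put no restriction on $\eps_t$ or $P_t$. Let $f_t$ be the
conditional density of $\rp_t$ given $\rp_1,\dots,\rp_{t-1}$. It is a mixture of densities of the form
\begin{equation}\label{eq:density}
r\mapsto1-\eps+\eps\sum_w(1-r)^{1/P_w-1},\qquad 0<r<1.
\end{equation}
Define
\[
\bar f=\frac1n\sum_{t=1}^nf_t,\qquad \IM_n=n\int_0^1\Bigl(\sqrt{\bar f(r)}-1\Bigr)^2\rd r .
\]
In general $\IM_n$ is random. For an i.i.d.\ text it is deterministic, and tensorization of the
Hellinger distance shows that the oracle likelihood-ratio test on the pivots has vanishing errors if
and only if $\IM_n\to\infty$.

\begin{thm}[Price of full adaptivity]\label{thm:hetero}
Let $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[\rm(a)] There is $C_{\alpha,\beta}<\infty$ such that, for every $n\ge2$, every $V$ and every
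text, the aggregated CUSUM test at level $\alpha$ satisfies
\[
\PP\bigl(\text{accept and }\IM_n\ge C_{\alpha,\beta}\sqrt{\log n}\bigr)\le\beta .
\]
\item[\rm(b)] If $\alpha+\beta<1$, there is $c_{\alpha,\beta}>0$ such that the following holds for all
large $n$ and every $V$. Each test based on $(w_t,\zeta_t)_{t\le n}$ with level $\alpha$ on $\HM_0$ has
Type II error greater than $\beta$ on some i.i.d.\ text with $\IM_n\ge c_{\alpha,\beta}\sqrt{\log n}$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (a) covers the growing-vocabulary region of \cite{blanchet}. Suppose $\eps_t\ge\eps$ and every
$P_t$ has at least $k\ge4$ entries of size at least $\theta$. By \eqref{eq:density},
$\bar f\ge1+\eps k/4$ on $(0,\theta/2)$, so $\IM_n\ge cn\theta\min\{\eps k,\eps^2k^2\}$. For
$\eps\asymp n^{-p}$, $k\asymp n^a$ and $\theta\asymp n^{-q-a}$, this bound grows polynomially when
$\max\{p+q,2p+q-a\}<1$.
\end{rem}

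\subsection{Suboptimality of Tr-GoF}

Let $\kappa_{\gof}=\max_{x>0}(1-e^{-x})^2/x=0.4072\ldots$, so that $2/\kappa_{\gof}=4.910\ldots$. We
call Tr-GoF \emph{powerless} on a sequence of texts if the sum of its Type I and Type II errors tends
to $1$ for every sequence of critical values.

\begin{thm}\label{thm:gof}
Fix $s\in[-1,2]$.
\begin{enumerate}
\item[\rm(a)] Let $q\in(0,1)$, $\Delta=n^{-q}$, $P_t\equiv(1-\Delta,\Delta,0,\dots,0)$ and
$\eps_t\equiv\eps$, where $n\eps^2\Delta=c\log\log n$ for a fixed $c>0$. If $c<2/\kappa_{\gof}$, then
Tr-GoF is powerless. If $c>2/\kappa_{\gof}$, both errors vanish for suitable critical values.
\item[\rm(b)] For every positive sequence $\omega_n=o(\log n/\log\log n)$, there are i.i.d.\ texts with
$\IM_n\ge\omega_n$ for all large $n$ on which Tr-GoF is powerless.
\end{enumerate}
\end{thm}

The two losses have different causes. Tr-GoF counts p-values below a cutoff, whereas the excess
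density in (a) decays exponentially. It also keeps only its best cutoff, whereas the signal in (b) is
spread over order $\log n$ scales.

\section{Discussion}\label{sec:discuss}

Adapting to one unknown scale costs a factor $\log\log n$, and adapting to an arbitrary mixture of
scales costs $\sqrt{\log n}$. In the first problem, using the whole pseudorandom vector in place of the
pivot saves a factor $(V+2)/(V-1)$. For large vocabularies this saving is negligible, and the remaining
factor of two requires a different decoder.

Our lower bounds concern verifiers who do not know the NTP distributions, and watermarks that decode
one token at a time from fresh pseudorandomness. They do not cover a verifier with access to the model,
or a scheme that decodes blocks of tokens jointly. Theorems~\ref{thm:exact} and~\ref{thm:gof} are
asymptotic on a very slow scale, and we make no claim about the ranking of the tests at practical text
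lengths. The sharp constant in Theorem~\ref{thm:hetero} remains open.

\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs of the Theoretical Guarantees}\label{sec:proofs}

\subsection{The Decoder and the Scores}

\begin{lem}\label{lem:deadline}
The deadline decoder is unbiased. If $\Delta(P)\ge\Delta$, its output $w$ satisfies
\[
\PP(U_w>1-\Delta)\ge\frac{2\Delta}{1+2\Delta}.
\]
\end{lem}

\begin{proof}
The map $x\mapsto\int_0^x\mathrm du/G(u)$ is an increasing bijection from $[0,\max_vP_v)$ onto
$[0,\infty)$. Its inverse $x(t)$ satisfies $x'=G(x)$. The winning time exceeds $t$ exactly when
$X_v>\min(t,\theta_v)$ for all $v$, which has probability
$\Psi(t)=\exp\{-\sum_v\min(t,\theta_v)\}$. The continuous functions $\log\Psi(t)$ and $\log G(x(t))$
vanish at $0$. Except at finitely many points, both have derivative $-\#\{v:\theta_v>t\}$. Hence
$\Psi=G(x)=x'$. Token $v$ therefore wins by time $t$ with probability
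\[
\int_0^{\min(t,\theta_v)}\Psi(u)\rd u=\min\{x(t),P_v\}.
\]
Letting $t\to\infty$ proves unbiasedness.

Now take $t=-\log(1-\Delta)\ge\Delta$. Since $\Psi$ decreases, $x(t)\ge\Delta\Psi(t)$. Separating a
most likely token from the rest gives
\[
1-\Psi(t)=\sum_v\min\{x(t),P_v\}\ge x(t)+\min\{x(t),\Delta\}\ge2\Delta\Psi(t).
\]
Rearranging proves the bound.
\end{proof}

\begin{lem}\label{lem:scores}
In each setting, for $\Delta\le1/13$:
\begin{enumerate}
\item[\rm(i)] For fixed $w$, the variables $g^\pm(w,\zeta)$ lie in $[0,1]$ and have mean $\Delta$. The
law of $g_\Delta(w,\zeta)$ does not depend on $w$, and $\sigma_\Delta^2=\kappa\Delta+O(\Delta^2)$.
\item[\rm(ii)] If $\Delta(P)\ge\Delta$, then $\E_Pg_\Delta\ge\kappa\Delta-C\Delta^2$ and
$\E_Pg_\Delta^2\le\E_Pg_\Delta+4\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The means follow from $\delta/(1+\delta)=\Delta$, and the law is free of $w$ by symmetry. The
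variances in settings (piv), (key) and (all) are, respectively,
\begin{equation}\label{eq:variances}
\sigma_{\piv}^2=\frac1{1+2\delta}+\frac{\delta}{2+\delta}+\frac{2\delta}{1+\delta+\delta^2}-1,\qquad
\frac{2\Delta+(V-2)\sigma_{\piv}^2}{V-1},\qquad \frac{V\Delta(1-\Delta)}{V-1}.
\end{equation}
The first and third are direct. For the second, each term
$\ind\{X_w<\delta X_v\}-\ind\{X_v<\delta X_w\}$ has second moment $2\Delta$. Given $X_w$, these terms
are independent and their mean is the pivot score. Finally, $\sigma_{\piv}^2=\Delta/2+O(\Delta^2)$.

(ii) Since $g_\Delta^2\le g^++g^-=g_\Delta+2g^-$, the second claim follows once
$\E_Pg^-\le2\Delta$.

In setting (all), let $N=\#\{v:U_v>1-\Delta\}$, which has mean $V\Delta$. Then
$g^-=(N-g^+)/(V-1)$, so $\E_Pg^-\le2\Delta$ and $\E_Pg_\Delta=\frac V{V-1}(\E_Pg^+-\Delta)$.
Lemma~\ref{lem:deadline} finishes this case.

For Gumbel-max, condition on $w$ winning. By memorylessness, $X_w=P_w\tau$ and $X_v=P_v\tau+X_v'$ for
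$v\ne w$, where $\tau$ and the $X_v'$ are independent standard exponentials. Put
$\varphi(x)=\delta x/(\delta+x)$. In setting (piv),
\[
\E_Pg^+=\sum_w\varphi(P_w),\qquad \E_Pg^-=\sum_w\frac{\delta P_w^2}{1+\delta P_w}.
\]
In setting (key), $(V-1)\E_Pg^+$ and $(V-1)\E_Pg^-$ are the sums over ordered pairs $w\ne v$ of
\begin{align*}
A_{wv}&=\PP(w\text{ wins},\,X_w<\delta X_v)=\frac{P_w}{1+(P_w/\delta-P_v)_+}\ge\varphi(P_w),\\
B_{wv}&=\PP(w\text{ wins},\,X_v<\delta X_w)=\frac{P_w(\delta P_w-P_v)_+}{1+(\delta P_w-P_v)_+}
\le P_w(\delta-P_v)_+ .
\end{align*}
In both settings, therefore, $\E_Pg^+\ge\sum_w\varphi(P_w)$ and $\E_Pg^-\le\delta\le2\Delta$.

Label the tokens so that $P_1$ is the largest entry. If $P_1<1/4$, then
$\sum_w\varphi(P_w)\ge\delta/(\delta+1/4)\ge3\delta$ because $\delta\le1/12$. Thus
$\E_Pg_\Delta\ge2\delta\ge\kappa\Delta$.

Suppose $P_1\ge1/4$, and put $D=1-P_1\ge\Delta$. We repeatedly use that a concave function on
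$[0,\infty)$ vanishing at $0$ is subadditive. We have
\[
\varphi(P_1)\ge\delta-4\delta^2,\qquad
\sum_{w\ne1}\varphi(P_w)\ge\varphi(\Delta)=\frac{\Delta}{2-\Delta}\ge\frac\Delta2 ,
\]
which settles setting (piv). In setting (key), $P_1>\delta$ gives
$\sum_{w\ne v}B_{wv}\le\sum_{v\ne1}(\delta-P_v)_+$. We split the terms into three groups:
\begin{align*}
\sum_{v\ne1}A_{1v}-\sum_{w\ne v}B_{wv}
&\ge\sum_{v\ne1}\min(P_v,\delta)-4(V-1)\delta^2\ge\Delta-4(V-1)\delta^2,\\
\sum_{w\ne1}A_{w1}&=\sum_{w\ne1}\min\Bigl\{P_w,\frac{\delta P_w}{\delta D+P_w}\Bigr\}
\ge\min\Bigl\{D,\frac\delta{1+\delta}\Bigr\}=\Delta,\\
\sum_{w\ne1}\ \sum_{v\ne1,w}A_{wv}&\ge(V-2)\Delta/2 .
\end{align*}
Adding these and dividing by $V-1$ gives $\E_Pg_\Delta\ge\kappa\Delta-4\delta^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:valid} and the Upper Bound in Theorem~\ref{thm:exact}}

\paragraph{Type I error.}
Under $\HM_0$ the summands in \eqref{eq:scan} are i.i.d., centered and bounded by $1$. By Bernstein's
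inequality \cite{blm}, the event \eqref{eq:scan} has probability at most $e^{-x_k}$. These bounds sum
to at most $\alpha/\log3<\alpha$.

\paragraph{A martingale bound.}
Fix a small absolute constant $c_0\le\Delta_4$ and a text in $\HM(\eps,\Delta)$. Let $\Delta_k$ be the
largest grid point not exceeding $\min(\Delta,c_0)$. Since $\log(\Delta_k/\Delta_{k+1})\le1/\log k$, we
have $\Delta_k\ge c\Delta$. Write $g=g_{\Delta_k}$ and $b=(\sqrt n\,\sigma_{\Delta_k})^{-1}$, and put
\[
\xi_t=b\,g(w_t,\zeta_t),\qquad m_t=\E[\xi_t\mid\FM_{t-1}]=b\,\eps_t\E_{P_t}g,\qquad
A_t=\sum_{i\le t}m_i,\qquad M_t=\sum_{i\le t}\xi_i-A_t .
\]
For $c_0$ small enough, Lemma~\ref{lem:scores} shows that $0\le m_t\le b$, and that
$\sigma_{\Delta_k}^2$ and $\E_{P_t}g^2$ are both $O(\E_{P_t}g)$. Consequently
\begin{equation}\label{eq:drift}
\Var(\xi_t\mid\FM_{t-1})=\frac1n+O(bm_t),\qquad
A_n\ge\eps\sqrt{\kappa n\Delta_k}\,(1-C\Delta_k).
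\end{equation}
The process $A$ is predictable and nondecreasing, so $\tau(B)=\max\{t\le n:A_t\le B\}$ is a stopping
time for each $B>0$. By \eqref{eq:drift}, $\E M_{\tau(B)}^2\le1+CbB$. On the event
$\{2^iB\le A_n<2^{i+1}B\}$ we have $\tau(2^{i+1}B)=n$. Applying Chebyshev's inequality for each
$i\ge0$ and summing gives
\begin{equation}\label{eq:peel}
\PP(A_n\ge B,\ M_n\le-A_n/2)\le C(B^{-2}+b/B).
\end{equation}
In both applications below, $\Delta_k\ge1/n$ for large $n$. Acceptance then implies $A_n+M_n<h$, where
$h=\sqrt{2x_k}+bx_k/3$.

\paragraph{Consistency.}
Suppose $\alpha=1/\ell$ and $n\eps^2\Delta/\ell\to\infty$. Then $x_k=O(\ell)$ and $b=o(\ell^{-1/2})$,
so $h=O(\sqrt\ell)$. Also $A_n\ge B:=c\eps\sqrt{n\Delta}$, and $B/\sqrt\ell\to\infty$. Now
\eqref{eq:peel} completes the proof of Proposition~\ref{prop:valid}.

\paragraph{The critical window.}
Take any sequence of texts in $\HM_1(z)$. Then $k\asymp\ell\log n$, so $x_k=\ell+O(\log\ell)$ and
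$\Delta_k=\Delta(1-O(1/\ell))$. Moreover $b=O(n^{-(1-q_2)/2})$. It follows that
\[
h=a_n+o(1),\qquad A_n\ge a_n+z-o(1),
\]
with deterministic error terms. Take $B=b^{-1/2}$. By \eqref{eq:peel}, the probability of accepting
while $A_n\ge B$ tends to zero.

Let $\widetilde M$ follow $M$ up to time $\tau(B)$ and then continue to time $n$ with independent
symmetric increments $\pm n^{-1/2}$. Its increments are uniformly $o(1)$, and its predictable quadratic
variation is $1+O(b^{1/2})$. The martingale central limit theorem \cite[Chapter 3]{hall} gives
$\widetilde M_n\Rightarrow N(0,1)$. On $\{A_n<B\}$ we have $M_n=\widetilde M_n$, and acceptance implies
$\widetilde M_n\le-z+o(1)$. The Type II error is thus at most $\Phi(-z)+o(1)$. The sequence of texts
was arbitrary, so the bound is uniform. The Type I error is at most $1/\ell\to0$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:exact}}

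The \emph{random-pair text} with parameters $(\eps,\Delta)$ has $\eps_t\equiv\eps$. At each position it
draws a uniform ordered pair $(v,w)$ of distinct tokens, independently of the past, and uses the
distribution $P^{vw}$ with mass $1-\Delta$ at $v$ and $\Delta$ at $w$. When $\eps=0$, the observations
are i.i.d.\ with a law $Q$ that does not depend on $\Delta$. This law is $U(0,1)$ in setting (piv), and
otherwise it is the product of the uniform law on tokens and $\pi$. We write $\E_0$ for expectation
under $Q$ or $Q^{\otimes n}$.

\begin{lem}\label{lem:pair}
Let $\Delta\le1/13$. In each setting, and for every unbiased watermark in setting {\rm(all)}, the
observations from the random-pair text are i.i.d.\ with $Q$-density $1+\eps h_\Delta$, where
\[
|h_\Delta|\le1,\qquad \E_0h_\Delta=0,\qquad \E_0|h_\Delta|\le2\Delta,\qquad
\E_0h_\Delta^2\le\kappa\Delta(1+C\Delta).
\]
\end{lem}

\begin{proof}
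In setting (piv), a watermarked pivot has density $y^\delta+y^{1/\delta}$. So $h_\Delta$ is the pivot
score, and Lemma~\ref{lem:scores}(i) applies.

In the other settings, let $I_{vw}=\ind\{\SM(P^{vw},\zeta)=w\}$. By unbiasedness, $\E I_{vw}=\Delta$
and the output is almost surely $v$ or $w$. Averaging over the pair, the decoder returns $w$ with
conditional probability $\{V(V-1)\}^{-1}\sum_{v\ne w}(I_{vw}+1-I_{wv})$ given $\zeta$. Hence
\[
h_\Delta(w,\zeta)=\frac{d_w}{V-1},\qquad d_w=\sum_{v\ne w}(I_{vw}-I_{wv}).
\]
The first three properties follow. For Gumbel-max, $I_{vw}=\ind\{X_w<\delta X_v\}$, so $h_\Delta$ is
the score of setting (key) and Lemma~\ref{lem:scores}(i) gives the fourth.

For a general decoder, $\sum_wd_w=0$ implies $\sum_{v,w}(d_w-d_v)_+^2=V\sum_wd_w^2$. By
Cauchy--Schwarz,
\[
\sum_wd_w^2=\sum_{v\ne w}I_{vw}(d_w-d_v)
\le\Bigl(\sum_{v\ne w}I_{vw}\Bigr)^{1/2}\Bigl(V\sum_wd_w^2\Bigr)^{1/2},
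\]
where $v\ne w$ runs over ordered pairs. Thus $\E\sum_wd_w^2\le V\cdot V(V-1)\Delta$. Dividing by
$V(V-1)^2$ gives $\E_0h_\Delta^2\le V\Delta/(V-1)$.
\end{proof}

Let $\eta_j=n^{-q_1}\ell^{-4j}$ for $1\le j\le m$, where $m$ is the largest index with
$\eta_m\ge n^{-q_2}$. Then $m\asymp\log n/\log\ell$. Put $\eps_{(j)}=(a_n+z)/\sqrt{\kappa n\eta_j}$,
which is polynomially small uniformly in $j$. The random-pair text with parameters
$(\eps_{(j)},\eta_j)$ belongs to $\HM_1(z)$. Denote its law by $\PP_j$ and its likelihood ratio by
$L_j$, and write $h_j=h_{\eta_j}$. Comparing $Q^{\otimes n}$ with the uniform mixture of these laws
shows that every test has risk at least
\begin{equation}\label{eq:bayes}
\E_0\min\Bigl\{1,\frac1m\sum_jL_j\Bigr\}\ge\E_0\min(1,\Lambda),\qquad
\Lambda=\frac1m\sum_jL_j\ind\{L_j\le m/\ell\}.
\end{equation}
The estimates below use only Lemma~\ref{lem:pair}, so they are uniform over watermarks.

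\paragraph{The mean of $\Lambda$.}
Put $s_j^2=n\eps_{(j)}^2\E_0h_j^2$, so that $s_j\le a_n+z+o(1)$. Under $\PP_j$, the variable $\log L_j$
is a sum of i.i.d.\ terms of size $O(\eps_{(j)})$. Taylor expansion shows that its mean is
$\frac12s_j^2(1+O(\eps_{(j)}))$ and its variance is $s_j^2(1+O(\eps_{(j)}))$. Let
$\lambda=\log(m/\ell)=a_n^2/2-O(\log\ell)$. If $s_j\le a_n/2$, Chebyshev's inequality gives
$\PP_j(\log L_j\le\lambda)=1-o(1)$. Otherwise the Berry--Esseen theorem gives
\[
\PP_j(\log L_j\le\lambda)=\Phi\Bigl(\frac\lambda{s_j}-\frac{s_j}2\Bigr)+o(1)\ge\Phi(-z)-o(1).
\]
Here we used that $\lambda/s-s/2$ decreases in $s$ and tends to $-z$ at $s=a_n+z+o(1)$. Both bounds are
uniform in $j$, so $\E_0\Lambda\ge\Phi(-z)-o(1)$.

\paragraph{Higher moments of $\Lambda$.}
Fix an integer $k\ge2$. For $i\ne j$,
\[
n\eps_{(i)}\eps_{(j)}\E_0|h_ih_j|
\le\frac{(a_n+z)^2}{\kappa}\cdot\frac{2\min(\eta_i,\eta_j)}{\sqrt{\eta_i\eta_j}}=O(1/\ell).
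\]
Let $A$ be a set of at most $k$ indices and expand $\prod_{j\in A}(1+\eps_{(j)}h_j)$. The linear terms
have mean zero. Each higher term is bounded in absolute value by some
$\eps_{(i)}\eps_{(j)}|h_ih_j|$ with $i\neq j$. Therefore
$\E_0\prod_{j\in A}L_j\le\exp\{O(2^k/\ell)\}=1+o(1)$.

Now expand $\Lambda^k$ as a sum over $k$-tuples, and bound each repeated factor by $m/\ell$. A tuple
with $r$ distinct indices contributes at most $m^{-k}(m/\ell)^{k-r}(1+o(1))$. There are at most $m^k$
tuples with $r=k$, and at most $k^km^r$ for each $r<k$. Hence $\E_0\Lambda^k\le1+o(1)$.

\paragraph{Conclusion.}
For $x\ge0$ we have $(x-1)_+\le x^k/k$, and so $\min(1,x)\ge x-x^k/k$. By \eqref{eq:bayes},
$\liminf_nR_n(z)\ge\Phi(-z)-1/k$. Let $k\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:hetero}(a)}

Let $\GM_t=\sigma(\rp_1,\dots,\rp_t)$, and let $F_t$ and $\bar F$ be the CDFs of $f_t$ and $\bar f$. By
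\eqref{eq:density}, each $f_t$ is nonincreasing, so $F_t(r)\ge r$. As in \cite{li-robust,lattimore}, we
couple the text with the null through $u_t=F_t(\rp_t)\ge\rp_t$. Each $u_t$ is uniform,
$\GM_t$-measurable and independent of $\GM_{t-1}$.

Let $Z_j^0$, $W_j^0$ and $T^0$ be the statistics computed from $u_1,\dots,u_n$. The process
$D_j=Z_j-Z_j^0$ has increments in $\{0,b_j\}$, where $b_j\le1$. In particular $W_j\ge W_j^0\ge0$. The
compensator of $D_j$ is the predictable nondecreasing process
\[
\mu_j(t)=b_j\sum_{i\le t}\{F_i(2^{-j})-2^{-j}\}.
\]
An omitted time argument means $t=n$, and $\|\cdot\|$ is the Euclidean norm over $1\le j\le J$.

\paragraph{Step 1: $\IM_n\le C(1+\|\mu\|^2)$.}
For $2^{-j}<r\le2^{1-j}$, monotonicity gives $\bar f(r)-1\le2^j\bar F(2^{-j})-1=b_j\mu_j$. Hence
\[
n\int_{2^{-J}}^1(\bar f-1)_+^2\le\|\mu\|^2,\qquad
n\int_0^{2^{-J}}\bigl(\sqrt{\bar f}-1\bigr)_+^2\le n\bar F(2^{-J})\le2+\sqrt2\,\mu_J .
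\]
For the negative part, let $f$ be a density of the form \eqref{eq:density}, with CDF $F$, and write
$\Delta=\Delta(P)$. Keep only the most likely token, and treat $\Delta\le1/2$ and $\Delta>1/2$
separately. This gives $1-f(r)\le2\eps\Delta\{1-\log(1-r)\}$. On the other hand,
\[
F(\tfrac12)-\tfrac12=\eps\Bigl(\frac12-\sum_wP_w2^{-1/P_w}\Bigr)
\ge\frac\eps2(1-2^{-\Delta})\ge\frac{\eps\Delta}4 .
\]
So $1-f(r)\le8\{F(\frac12)-\frac12\}\{1-\log(1-r)\}$. This inequality is preserved by mixtures, so it
holds for $\bar f$, and $n\int(1-\bar f)_+^2\le C\mu_1^2$. Since $|\sqrt x-1|\le|x-1|$, the claim
follows.

\paragraph{Step 2: $\Var(T^0)\le CJ$.}
Let $T^{(t)}$ and $W_j^{(t)}$ be the null statistics with $u_t$ replaced by $1$. Then
\[
0\le T^0-T^{(t)}\le\sum_jb_j\ind\{u_t\le2^{-j}\}\,(2+2W_j^{(t)}).
\]
The variables $W_j^{(t)}\le W_j^0$ are independent of $u_t$. Doob's inequality in reversed time gives
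$\E(W_j^0)^2\le4$. Apply Minkowski's inequality conditionally on $u_t$, and use the geometric growth of
$b_j$:
\[
\E(T^0-T^{(t)})^2\le36\,\E\Bigl(\sum_jb_j\ind\{u_t\le2^{-j}\}\Bigr)^2
\le C\sum_jb_j^22^{-j}=\frac{CJ}n .
\]
The Efron--Stein inequality \cite{blm} states that $\Var(T^0)\le\sum_t\E(T^0-T^{(t)})^2$, which proves
the claim. By Chebyshev's inequality, the critical value is at most $\E T^0+C\sqrt{J/\alpha}$. A second
application gives an integer $1\le K\le C_{\alpha,\beta}\sqrt J$ with
\begin{equation}\label{eq:s2}
\PP(\text{accept},\ T-T^0>K)\le\beta/3 .
\end{equation}

\paragraph{Step 3: from $T-T^0$ to $\|D\|$.}
The difficulty is that $D$ may depend on the earlier noise. Call $j$ \emph{active} if $D_j\ge1$. For
active $j$, let $\tau_j$ be the first time $t$ with $D_j(t)\ge1$, and put
$R_j=\max_{\tau_j\le t\le n}|Z_j^0(t)-Z_j^0(\tau_j)|$. Since $D_j(\tau_j)\le2$,
\[
W_j\ge W_j(\tau_j)+Z_j-Z_j(\tau_j)\ge W_j^0(\tau_j)+D_j-2-R_j,\qquad W_j^0\le W_j^0(\tau_j)+2R_j .
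\]
Using $W_j^2-(W_j^0)^2\ge(W_j-W_j^0)^2$, we obtain
\[
T-T^0\ge\sum_jD_j+\sum_{j\text{ active}}(D_j-2-3R_j)_+^2 .
\]
On $\{T-T^0\le K\}$ there are thus at most $K$ active indices. As $D_j^2\le D_j$ for inactive $j$, on
this event we also have
\[
\|D\|^2\le2K+2\sum_{j\text{ active}}(2+3R_j)^2 .
\]
Order the active indices lexicographically by $(\tau_j,j)$. Let $E_j$ be the event that $j$ is active
and among the first $K$. Then $E_j\cap\{\tau_j=t\}\in\GM_t$, so Doob's inequality gives
$\E[R_j^2;E_j]\le4\PP(E_j)$. Hence $\sum_j\E[(2+3R_j)^2;E_j]\le64K$. With $K_1=400K/\beta$, Markov's
inequality yields
\begin{equation}\label{eq:s3}
\PP(T-T^0\le K,\ \|D\|^2>K_1)\le\beta/3 .
\end{equation}

\paragraph{Step 4: from $\|D\|$ to $\|\mu\|$.}
Let $\tau$ be the first time $t$ with $\|D(t)\|^2>K_1$, or $n$ if there is none. Since
$\sum_jb_j^2\le2$, we have $\|D(\tau)\|\le\sqrt{K_1}+\sqrt2$. Predictability and monotonicity of $\mu$
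give
\begin{align*}
\E\|\mu(\tau)\|^2&\le2\E\sum_{t\le\tau}\langle\mu(t),\mu(t)-\mu(t-1)\rangle\\
&=2\E\sum_{t\le\tau}\langle\mu(t),D(t)-D(t-1)\rangle\le2\E\langle\mu(\tau),D(\tau)\rangle .
\end{align*}
By Cauchy--Schwarz, $\E\|\mu(\tau)\|^2\le4\E\|D(\tau)\|^2\le CK_1$. On $\{\|D\|^2\le K_1\}$ we have
$\tau=n$. Therefore
\begin{equation}\label{eq:s4}
\PP(\|D\|^2\le K_1,\ \|\mu\|^2>3CK_1/\beta)\le\beta/3 .
\end{equation}
By \eqref{eq:s2}--\eqref{eq:s4}, outside an event of probability at most $\beta$, acceptance implies
$\|\mu\|^2\le C_{\alpha,\beta}\sqrt J$. Step 1 completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hetero}(b)}\label{sec:multi}

Let $m=\lfloor\frac18\log_2n\rfloor$. For $1\le j\le m$ put $\eta_j=n^{-1/4}4^{-j}$ and
$e_j=(n\eta_j)^{-1/2}$. Then $\eta_j\ge n^{-1/2}$ and $\sum_je_j\le2n^{-1/4}$. For
$A\subseteq\{1,\dots,m\}$ and $0<\lambda\le1$, define an i.i.d.\ text $\PP_{A,\lambda}$ with survival
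probability $\lambda\sum_{j\in A}e_j$. At each position it draws $j\in A$ with probability proportional
to $e_j$ and uses a random pair at scale $\eta_j$. For empty $A$ we take the null law. By
Lemma~\ref{lem:pair}, one observation has $Q$-density $1+\lambda\sum_{j\in A}e_jh_{\eta_j}$.

The pivot has density $1+\lambda\sum_{j\in A}e_jg_{\eta_j}\le2$, where $g_{\eta_j}$ is the pivot score.
These scores are centered increasing functions of the pivot, so their inner products are nonnegative.
By Lemma~\ref{lem:scores}(i),
\begin{equation}\label{eq:info}
\IM_n\ge\frac{n\lambda^2}6\sum_{j\in A}e_j^2\,\E_0g_{\eta_j}^2\ge c\lambda^2|A| .
\end{equation}

Take $\lambda=1$. Put each $j$ in $A$ independently with probability $\rho=a/\sqrt m$, where $a>0$ is a
constant. Let $\bar L$ be the likelihood ratio of the resulting mixture, and let $A'$ be an independent
copy of $A$. Lemma~\ref{lem:pair} gives $ne_ie_j\E_0|h_{\eta_i}h_{\eta_j}|\le2^{1-|i-j|}$. Therefore
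\[
\E_0\bar L^2\le\E\exp\Bigl(\sum_{i\in A}\gamma_i\Bigr),\qquad \gamma_i=\sum_{j\in A'}2^{1-|i-j|}.
\]
We have $\gamma_i\le6$ and $\sum_i\gamma_i\le6|A'|$. Averaging first over $A$ and then over $A'$,
\[
\E_0\bar L^2\le\E\prod_i\{1+\rho(e^{\gamma_i}-1)\}\le\E e^{C\rho|A'|}
\le\exp\{m\rho(e^{C\rho}-1)\}\longrightarrow e^{Ca^2}.
\]
Choose $a$ so small that the total variation distance between the mixture and the null is eventually
below $(1-\alpha-\beta)/2$. Every level-$\alpha$ test then has average Type II error at least
$\beta+(1-\alpha-\beta)/2$. Since $|A|\ge a\sqrt m/2$ with probability tending to one, the Type II
error exceeds $\beta$ for some set of at least this size. By \eqref{eq:info}, the corresponding text
has $\IM_n\ge c_{\alpha,\beta}\sqrt{\log n}$. \qed

\subsection{Proof of Theorem~\ref{thm:gof}}

Let $\mathbb G_n$ be the empirical CDF of $n$ i.i.d.\ uniform variables, and put
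\[
N(u)=\frac{\sqrt n\,(\mathbb G_n(u)-u)}{\sqrt{u(1-u)}},\qquad N^\star=\sup_{0<u<1}N(u).
\]
We use three facts, of which the first two are classical.
\begin{enumerate}
\item[(F1)] The variable $a_nN^\star-2\ell-\frac12\log\ell$ converges in distribution to a Gumbel law
\cite{jaeschke}. In particular $N^\star/a_n\to1$ in probability.
\item[(F2)] $\sup\{(1-u)/(1-\mathbb G_n(u)):\mathbb G_n(u)<1\}=O_\PP(1)$ \cite[Chapter 10]{shorack}.
\item[(F3)] The supremum of $|N|$ is $O_\PP(\ell^{1/4})$ over any deterministic interval
$[x,y]\subseteq[1/(n\ell),1/2]$ with $\log(y/x)=O(\ell)$. With $\rho_n=(\log n)^3/n$, the same bound
holds over $(0,2\rho_n]$ and $[1-2\rho_n,1)$.
\end{enumerate}
To prove (F3), apply Doob's $L^4$ inequality to the martingale $(\mathbb G_n(u)-u)/(1-u)$. For
$v\le1/2$ it gives $\E\sup_{v/2\le u\le v}N(u)^4\le C\{1+1/(nv)\}$. The sum of these bounds over dyadic
blocks covering $[x,y]$ is $O(\ell)$. With probability at least $1-1/\ell$ no sample point lies below
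$1/(n\ell)$, and then $|N|\le1$ there. The right end follows by symmetry.

\begin{lem}\label{lem:gof}
Let the p-values be i.i.d.\ with CDF $F$, where $|F'-1|\le n^{-\gamma}$ for a fixed $\gamma>0$. Suppose
that $d(r)=\sqrt n\,(F(r)-r)/\sqrt{r(1-r)}$ satisfies $0\le d\le C\sqrt\ell$. Build $N$ from the uniform
variables $F(\rp_t)$. Then $H_n=\sqrt{2nS_n^+(s)}$ satisfies
\[
H_n=\sup_{0<r<1}\{N(F(r))+d(r)\}+o_\PP(1/a_n).
\]
\end{lem}

\begin{proof}
For $0<v<u<1$, formula \eqref{eq:K} and $-3\le s-2\le0$ give
\begin{equation}\label{eq:compare}
\Bigl(\frac vu\Bigr)^3\le\frac{2v(1-v)K_s^+(u,v)}{(u-v)^2}\le\Bigl(\frac{1-v}{1-u}\Bigr)^3 .
\end{equation}
Since $\mathbb F_n=\mathbb G_n\circ F$, we have, uniformly in $r$,
\begin{equation}\label{eq:standard}
\frac{\sqrt n\,(\mathbb F_n(r)-r)}{\sqrt{r(1-r)}}=(1+O(n^{-\gamma}))N(F(r))+d(r).
\end{equation}
Outside $[\rho_n,1-\rho_n]$ we have $d(r)\le n^{-\gamma}\sqrt{2n\rho_n}=o(1)$. By (F2), (F3) and
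\eqref{eq:compare}, this range contributes $O_\PP(\ell^{1/4})$ both to $H_n$ and to the supremum in the
statement. That supremum is at least $N^\star$. By (F1), it therefore equals the supremum over
$[\rho_n,1-\rho_n]$ with probability tending to one.

The interval $[\rho_n,1-\rho_n]$ lies above $\rp^+$. At its points with $\mathbb F_n(r)>r$, the
quantity \eqref{eq:standard} is $O_\PP(\sqrt\ell)$ uniformly. Hence
$(\mathbb F_n(r)-r)/\{r(1-r)\}=O_\PP(1/\log n)$ there, and both bounds in \eqref{eq:compare} are
$1+O_\PP(1/\log n)$. The total error is $O_\PP(\sqrt\ell/\log n)=o_\PP(1/a_n)$.
\end{proof}

Under the null, the lemma gives
\begin{equation}\label{eq:nulllike}
H_n=N^\star+o_\PP(1/a_n).
\end{equation}
Suppose \eqref{eq:nulllike} also holds under an alternative. By (F1), the variable
$a_nH_n-2\ell-\frac12\log\ell$ then has the same continuous limit law under both hypotheses. The two
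CDFs converge uniformly, so Tr-GoF is powerless.

\paragraph{Part (a).}
With $y=1-r$ and $\delta=\Delta/(1-\Delta)$, we have
\[
F(r)-r=\eps\bigl\{\Delta y(1-y^{1/\delta})+(1-\Delta)y(1-y^\delta)\bigr\}.
\]
The second term in braces lies between $0$ and $\Delta y\log(1/y)\le\Delta r\sqrt y$. Writing
$r=\Delta x$, we obtain
\begin{equation}\label{eq:profile}
\frac{d(r)}{\sqrt{n\eps^2\Delta}}=\sqrt{\frac yx}\,(1-y^{1/\delta})+O(\sqrt\Delta)
\le\min\{x,1/x\}^{1/2}+O(\sqrt\Delta),
\end{equation}
where we used $1-y^{1/\delta}\le\min(1,x)$. The middle expression converges to $(1-e^{-x})/\sqrt x$,
locally uniformly on $(0,\infty)$. Hence $\sup_rd(r)=a_n\{\sqrt{c\kappa_{\gof}/2}+o(1)\}$, and
Lemma~\ref{lem:gof} applies.

Outside the window $[\Delta\ell^{-3},\Delta\ell^3]$, the bound \eqref{eq:profile} gives
$d=O(1/\ell)=o(1/a_n)$. Inside it, $|N\circ F|=O_\PP(\ell^{1/4})$ by (F3). If $c\kappa_{\gof}<2$, then
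with probability tending to one the window affects neither $N^\star$ nor the supremum in
Lemma~\ref{lem:gof}. So \eqref{eq:nulllike} holds and Tr-GoF is powerless. If $c\kappa_{\gof}>2$, then
$H_n/a_n$ tends in probability to $\sqrt{c\kappa_{\gof}/2}>1$, whereas it tends to $1$ under the null.
Any fixed threshold between these two limits makes both errors vanish.

\paragraph{Part (b).}
Use the text $\PP_{A,\lambda}$ of Appendix~\ref{sec:multi} with $A=\{1,\dots,m\}$ and
$\lambda^2=C\omega_n/\log n=o(1/\ell)$. For $C$ large enough, \eqref{eq:info} gives
$\IM_n\ge\omega_n$. We have $|F'-1|\le2n^{-1/4}$. Summing \eqref{eq:profile} over the scales,
\[
0\le d(r)\le\lambda\sum_{j=1}^m\Bigl[\min\{r/\eta_j,\eta_j/r\}^{1/2}+O(\sqrt{\eta_j})\Bigr]
=O(\lambda)=o(1/a_n)
\]
uniformly in $r$. Lemma~\ref{lem:gof} yields \eqref{eq:nulllike}, so Tr-GoF is powerless. \qed

\end{document}
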